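# A Short Proof of the Safety Bound for Conservative Safety Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning asks that each policy update keep the risk of failure under control. Bharadhwaj et al. (2021) bound this risk for KL-constrained updates that use a conservative safety critic, relying on a perturbation bound for discounted state distributions. We give a direct proof that needs no such bound. Once the trajectory is stopped at a geometric time, the policy comparison consists of two exact identities and one use of Pinsker's inequality. The argument also lowers the horizon factor in the theorem from $(1-\gamma)^{-2}$ to $(1-\gamma)^{-3/2}$, and we show that the resulting constant is optimal for every discount factor $\gamma$.

## 1 Introduction

A robot that learns from experience must run policies that it has never tested. Before it does, one would like to know how likely the next policy is to fail, using only data from the present one. The obstacle is that a change of actions also changes which states are visited.

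The main theorem for *Conservative Safety Critics* (CSC; Bharadhwaj et al., 2021, Theorem 1) is a guarantee of this kind. In the notation defined below, it states that the updated policy $\pi'$ satisfies

$$
V_C^{\pi'}(\mu)\le \chi+\zeta-\frac{\Delta}{1-\gamma}+\frac{\sqrt{2\delta}\,\gamma\,\epsilon_C}{(1-\gamma)^2},\tag{1}
$$

and that the sampling error $\zeta$ is small with high probability. The substantial step is imported from Achiam et al. (2017). They compare the state distributions of the two policies through matrix inverses, and then pass from total variation to KL divergence state by state.

In this paper, we prove (1) by comparing stopped trajectories. For a suitable random stopping time, the quantity in the KL constraint is exactly $1-\gamma$ times the divergence between the two trajectory laws. The error to be bounded is exactly $\gamma/(1-\gamma)$ times the difference between the means of one bounded function under those laws. Pinsker's inequality then finishes the comparison.

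Our contributions are this proof, which gives a stronger form of (1), and an example showing that its constant cannot be improved. The tools are classical. Telescoping advantages is due to Kakade and Langford (2002), and the KL chain rule has been used for closely related purposes by Moulin and Neu (2023), Li et al. (2025) and Liu (2026). Section 6 compares the arguments.

## 2 Preliminaries

We first fix the model and state the two textbook inequalities that we use.

**Constrained MDPs.** Consider an MDP with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. The cost $C:\mathcal S\to\{0,1\}$ marks failures. A failure is followed by an absorbing state of zero cost, so the total cost of an episode is at most $1$. For a stationary policy $\pi$, define

$$
V_C^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tC(s_t)\,\Big|\,s_0=s\Big],\qquad
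A_C^\pi(s,a)=C(s)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V_C^\pi(s')-V_C^\pi(s).
$$

Write $V_C^\pi(\mu)=\mathbb E_{s\sim\mu}V_C^\pi(s)$ and $d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s)$. The value $V_C^\pi(\mu)$ is the probability of failure in an episode that continues with probability $\gamma$ after each step.

The preliminaries of the CSC paper display $V_C$ without discounting, but its proof works with discounted values. This reading is necessary, since (1) is false for undiscounted values (Appendix A.2).

**Pinsker's inequality** (see Csiszár and Körner, 2011). For probability measures $p,p'$ and a measurable function $f$ with $|f|\le\epsilon$,

$$
|\mathbb E_{p'}f-\mathbb E_pf|\le\epsilon\sqrt{2D_{\mathrm{KL}}(p\|p')}.
$$

**Hoeffding's inequality** (Hoeffding, 1963). If $\bar X$ is the average of $N$ independent $[0,1]$-valued random variables, then for $x\ge0$,

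$$
\mathbb P(\mathbb E\bar X-\bar X>x)\le e^{-2Nx^2}.
$$

## 3 The Conservative Policy Update

Let $\pi$ be the current policy and $\pi'$ the updated one. Put $\rho=d^\pi$ and $A_C=A_C^\pi$.

**Estimates.** The learner has an estimate $\hat V_C$ of $V_C^\pi(\mu)$, and the safety critic supplies a bounded estimate $\hat A_C$ of $A_C$. CSC trains the critic to overestimate risk. Our proof does not depend on how it is trained.

**Constraints.** Given a safety threshold $\chi$ and a radius $\delta$, the update maximizes a reward surrogate subject to

$$
\mathbb E_{s\sim\rho}\,D_{\mathrm{KL}}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big)\le\delta,\tag{2}
$$

$$
\hat V_C+\frac1{1-\gamma}\,\mathbb E_{s\sim\rho,\,a\sim\pi'}\hat A_C(s,a)\le\chi.\tag{3}
$$

This is Equation 5 of the CSC paper with the estimates substituted, as in that paper's proof. Exact estimates are a special case. We use only that $\pi'$ is feasible.

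## 4 Theoretical Analysis

We state a lemma comparing two policies and deduce the safety bound from it. Complete proofs appear in Appendix A.1.

**Notation.** As in the proofs of Bharadhwaj et al., set

$$
\epsilon_C=\sup_s\big|\mathbb E_{a\sim\pi'}A_C(s,a)\big|,\qquad
\Delta=\mathbb E_{s\sim\rho,\,a\sim\pi'}\big[\hat A_C(s,a)-A_C(s,a)\big],\qquad
\zeta=V_C^\pi(\mu)-\hat V_C.
$$

Thus $\Delta$ is the critic's overestimate and $\zeta$ is the sampling error. The surrogate for the change in cost is

$$
L=\frac1{1-\gamma}\,\mathbb E_{s\sim\rho,\,a\sim\pi'}A_C(s,a).
$$

**Lemma 1.** *If $\pi'$ satisfies (2), then*

$$
\big|V_C^{\pi'}(\mu)-V_C^\pi(\mu)-L\big|\le\frac{\sqrt{2\delta}\,\gamma\,\epsilon_C}{(1-\gamma)^{3/2}}.
$$

The lemma is deterministic, so it applies equally when $\pi'$ is chosen after seeing the data. Combining it with (3) gives the main theorem.

**Theorem 1.** *Every $\pi'$ satisfying (2) and (3) obeys*

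$$
V_C^{\pi'}(\mu)\le\chi+\zeta-\frac{\Delta}{1-\gamma}+\frac{\sqrt{2\delta}\,\gamma\,\epsilon_C}{(1-\gamma)^{3/2}},\tag{4}
$$

*and hence obeys (1). If $\hat V_C$ is the average discounted cost, or the failure frequency, of $N$ independent episodes of $\pi$, then for every $\omega\in(0,1)$, with probability at least $1-\omega$,*

$$
\zeta\le\sqrt{\frac{\log(1/\omega)}{2N}}.\tag{5}
$$

In particular, the new policy meets the threshold $\chi$ whenever

$$
\Delta\ge(1-\gamma)\zeta+\gamma\epsilon_C\sqrt{2\delta/(1-\gamma)}.
$$

At $\gamma=0.99$, the value used in the CSC experiments, the last term of (4) is one tenth of the last term of (1).

**The sampling term.** The CSC paper prints $\zeta\le C'\sqrt{\log(1/\omega)}/N$, with $C'$ independent of $\omega$. Inequality (5) is this statement with $C'=\sqrt{N/2}$. The constant cannot also be independent of $N$ (Appendix A.2), and that paper uses the square-root rate when proving its Theorem 3.

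Its main text defines $\zeta$ as an absolute error, and (4) remains true with $|\zeta|$ in place of $\zeta$. For the average discounted cost, applying Hoeffding's inequality to both tails bounds $|\zeta|$ as in (5), with $\log(2/\omega)$ in place of $\log(1/\omega)$.

**All iterations.** Theorem 1 applies at each update, conditionally on the past, when that update uses fresh episodes. To cover all updates simultaneously with probability at least $1-\omega$, use $\omega/(k(k+1))$ at update $k\ge1$ and take a union bound.

## 5 Tightness

Could a longer argument give a smaller coefficient of $\sqrt\delta\,\epsilon_C$? A five-state example shows that it could not without further assumptions.

**Theorem 2.** *For every $\gamma\in(0,1)$ and $c<1$, there are a constrained MDP and policies $\pi,\pi'$ satisfying (2) and (3), with $\zeta=\Delta=0$, such that*

$$
V_C^{\pi'}(\mu)>\chi+c\,\frac{\sqrt{2\delta}\,\gamma\,\epsilon_C}{(1-\gamma)^{3/2}}.
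$$

In the example, nearly all of the KL budget goes to the first action. That action chooses between two long-lived states whose expected advantages have opposite signs.

## 6 Related Work

We group earlier arguments by the objects that they compare.

**State distributions in total variation.** Bounds on the error of the surrogate $L$ were developed by Kakade and Langford (2002), Pirotta et al. (2013) and Schulman et al. (2015). The version behind (1) is due to Achiam (2016) and Achiam et al. (2017), and it continues to be used for guarantees of this form (Gao et al., 2026). After the performance difference identity, that proof applies Hölder's inequality, an identity for a difference of matrix inverses, a norm bound on an inverse, and a comparison of transition kernels. It ends with the inequalities of Pinsker and Jensen. We keep the first identity and Pinsker's inequality, and replace the other steps by one likelihood ratio computation.

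**Value functions and occupancy measures.** Tomczak et al. (2019, Lemma 5) express the surrogate error exactly through the difference of the two action-value functions. To reach (1) from there, one still needs a uniform bound on that difference and a conversion to KL divergence.

Moulin and Neu (2023, Lemma A.1) show that (2) bounds the KL divergence between the state-action occupancy measures by $\delta/(1-\gamma)$, and they use this together with Pinsker's inequality. This is the closest earlier result to Lemma 1, which can also be derived from it with the flow equation and the performance difference identity. Their proof combines the chain rule, the flow equation, convexity and data processing into a recursive inequality. For stopped trajectories the corresponding statement is an equality that needs only the chain rule.

**Trajectories.** For finite-horizon sequence generation, Li et al. (2025) apply the chain rule and Pinsker's inequality at each time step and sum the results. They obtain the horizon exponent $3/2$ under a bound on the maximum per-state divergence, as well as bounds involving the sequence-level divergence. Viewing a discount as a geometric lifetime is classical (Puterman, 1994), and Liu (2026) uses the KL divergence of such killed paths to study KL-regularized offline learning. We stop the path just after a transition, so that it always contains at least one step. This choice produces the factor $\gamma$ required in (1) and handles all time steps at once.

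## 7 Discussion, Limitations, and Conclusion

We derived the CSC safety bound from a telescoping sum, a likelihood ratio, and the inequalities of Pinsker and Hoeffding. The derivation gives the best possible coefficient in the trust-region term.

Like the original theorem, ours concerns updates that satisfy the constraints. We do not show that finitely many primal-dual steps achieve this, or that a trained critic has $\Delta>0$. If the episodes come from a filtered version of $\pi$, then (4) still holds, but (5) must be adjusted for the resulting bias. We have not addressed the separate convergence and cumulative-failure theorems of the CSC paper.

## A Appendix

### A.1 Proofs of the lemma and theorems

**Lemma 1 (restated).** *Under (2), $\;|V_C^{\pi'}(\mu)-V_C^\pi(\mu)-L|\le\sqrt{2\delta}\,\gamma\,\epsilon_C/(1-\gamma)^{3/2}$.*

*Proof.* Let $g(s)=\mathbb E_{a\sim\pi'}A_C(s,a)$, so that $|g|\le\epsilon_C$. Let $T\ge1$ be a random integer, independent of the trajectory, with $\mathbb P(T>t)=\gamma^t$ for $t\ge0$.

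By telescoping and by the definition of $\rho$, respectively,

$$
\begin{aligned}
\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi'}g(s_t)&=\mathbb E_{\pi'}\sum_{t\ge0}\gamma^t\big[C(s_t)+\gamma V_C^\pi(s_{t+1})-V_C^\pi(s_t)\big]=V_C^{\pi'}(\mu)-V_C^\pi(\mu),\\
\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi}g(s_t)&=L.
\end{aligned}
$$

Subtract the two lines. The terms with $t=0$ cancel, and $\gamma^t=\frac{\gamma}{1-\gamma}\mathbb P(T=t)$ for $t\ge1$. Hence

$$
V_C^{\pi'}(\mu)-V_C^\pi(\mu)-L=\frac{\gamma}{1-\gamma}\Big(\mathbb E_{\pi'}g(s_T)-\mathbb E_\pi g(s_T)\Big).\tag{6}
$$

Let $p$ and $p'$ be the laws of the stopped path $(s_0,a_0,\dots,a_{T-1},s_T)$ under $\pi$ and $\pi'$. The factors from $\mu$, $P$ and $T$ cancel in their likelihood ratio, so

$$
D_{\mathrm{KL}}(p\|p')=\mathbb E_\pi\sum_{t<T}\log\frac{\pi(a_t|s_t)}{\pi'(a_t|s_t)}
=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi D_{\mathrm{KL}}\big(\pi(\cdot|s_t)\,\|\,\pi'(\cdot|s_t)\big).\tag{7}
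$$

By (2), this is at most $\delta/(1-\gamma)$. Pinsker's inequality therefore bounds the absolute value of (6) by $\frac{\gamma}{1-\gamma}\,\epsilon_C\sqrt{2\delta/(1-\gamma)}$. ∎

**Note.** The proof holds on standard Borel state and action spaces. Condition (2) gives $\pi(\cdot|s_t)\ll\pi'(\cdot|s_t)$ almost surely under $\pi$, and the ratios in (7) are read as Radon–Nikodym derivatives. The exchange of sum and expectation in (7) is valid because $\mathbb E T<\infty$ and the negative part of each logarithm has mean at most $\mathbb E_{a\sim\pi}[\pi'/\pi]\le1$.

**Theorem 1 (restated).** *Conditions (2) and (3) imply (4) and (1). For either of the two sample estimates, (5) holds with probability at least $1-\omega$.*

*Proof.* By the definitions of $\zeta$ and $\Delta$, condition (3) reads

$$
V_C^\pi(\mu)+L\le\chi+\zeta-\frac{\Delta}{1-\gamma}.
$$

Lemma 1 now gives (4), which implies (1) because $0<1-\gamma<1$.

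Discounted episode costs lie in $[0,1]$ and have mean $V_C^\pi(\mu)$, so Hoeffding's inequality gives (5) for their average. The failure frequency is at least this average, so using it can only decrease $\zeta$. ∎

**Theorem 2 (restated).** *For no $\gamma\in(0,1)$ does (4) remain valid when its last term is multiplied by a constant $c<1$, even if $\zeta=\Delta=0$.*

*Proof.* Fix $\gamma$ and let $u\in(0,1)$. The states are a start state $o$, two states $x\in\{-1,+1\}$, a failure state, and the absorbing state. The actions are $a\in\{-1,+1\}$. At $o$, action $a$ leads to state $a$. At $x$, action $+1$ leads to failure with probability $u^2$, and in all other cases the agent stays at $x$. Task rewards are zero, so every feasible policy solves the update problem.

Let $\pi$ be uniform, and set

$$
\pi'(a|o)=\frac{1+au}{2},\qquad \pi'(a|x)=\frac{1+axu^2}{2},
$$

with $\pi'=\pi$ elsewhere. By symmetry, the two states $x$ have the same value $v\le\gamma$ under $\pi$. Thus $A_C(x,a)=a\gamma u^2(1-v)/2$, and $A_C$ vanishes at the other states. It follows that

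$$
g(x)=x\,\epsilon_C,\qquad \epsilon_C=\gamma u^4(1-v)/2>0.
$$

Symmetry also gives $L=0$ and $\mathbb E_\pi g(s_T)=0$.

Take exact estimates and $\chi=V_C^\pi(\mu)$, so that (3) holds. Let $\delta$ equal the left side of (2). The KL divergence is $-\frac12\log(1-u^2)$ at $o$ and $-\frac12\log(1-u^4)$ at each $x$. Since $\rho(o)=1-\gamma$, as $u\to0$ we have

$$
\delta=\tfrac12(1-\gamma)u^2+O(u^4).
$$

Moreover, $\mathbb E_{\pi'}g(s_1)=u\epsilon_C$ and $\mathbb P_{\pi'}(s_T\ne s_1)\le u^2\,\mathbb E T$. Identity (6) yields

$$
V_C^{\pi'}(\mu)-\chi=\frac{\gamma\epsilon_C}{1-\gamma}\big(u+O(u^2)\big)=\big(1+O(u)\big)\frac{\sqrt{2\delta}\,\gamma\,\epsilon_C}{(1-\gamma)^{3/2}}.
$$

Taking $u$ small enough proves the claim. ∎

### A.2 Two conventions in the statement

The following examples justify our reading of the original theorem. They play no part in its proof.

**Values must be discounted.** Let a deterministic chain of $H$ steps lead to a state where one action causes failure and the other ends the episode safely. Suppose that $\pi$ and $\pi'$ choose failure there with probabilities $1/2$ and $3/4$, and agree elsewhere. With undiscounted values and exact estimates, $\epsilon_C=1/4$. Conditions (2) and (3) hold for

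$$
\delta=\tfrac12(1-\gamma)\gamma^H\log\tfrac43,\qquad \chi=\tfrac12+\tfrac14\gamma^H.
$$

As $H\to\infty$, the right side of (1) tends to $1/2$, while the left side equals $3/4$.

**The sampling rate is $N^{-1/2}$.** Suppose that an episode fails at time $1$ with probability $1/2$ and otherwise never fails. For the average discounted cost, $\zeta=\gamma(1/2-B/N)$, where $B\sim\mathrm{Binomial}(N,1/2)$. By the central limit theorem, $\mathbb P(\zeta\le K/N)\to1/2$ for every fixed $K$. So for $\omega<1/2$, no bound $\zeta\le C'\sqrt{\log(1/\omega)}/N$ with $C'$ independent of $N$ can hold with probability $1-\omega$ for all $N$.
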